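# A Short Proof of the Entropy Criterion for Uniform Convergence of Means over a Uniformly Bounded Family

Claude

*Autonomous unpublished manuscript*

## Introduction

In [1] Vapnik and Chervonenkis characterized the classes of events on which relative frequencies converge uniformly to probabilities. In [2] they treated a uniformly bounded family of functions $F(x,\alpha)$, $\alpha\in\Lambda$, and an independent sample $x_1,\dots,x_l$ from a fixed distribution. Under the measurability conventions recalled in Section 1, they proved that

$$\Delta_l=\sup_{\alpha}\left|\frac1l\sum_{i=1}^{l}F(x_i,\alpha)-\mathbf EF(x,\alpha)\right|$$

tends to zero in probability exactly when, for each $\varepsilon>0$, the mean $\varepsilon$-entropy of the family on the sample, in the maximum metric, is $o(l)$.

The hard part is necessity. It amounts to showing that a set of vectors with a small Rademacher average can be covered by few cubes. In [2] this is done by passing to the convex hull, estimating the volume of a neighbourhood of it, finding a "quasi-cube" in a coordinate projection, and bounding the average from below on the vertices of that quasi-cube.

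Later methods also pass through an intermediate quantity. Giné and Zinn [3] use Gaussian randomization and Sudakov's inequality to obtain nets in the mean-square metric. The contraction principle [4] can be used to obtain nets in the mean metric, by way of uniform convergence for the functions $|F(x,\alpha_1)-F(x,\alpha_2)|$. In both cases a further counting argument is needed to reach the maximum metric. One can also bound the size of a net by a combinatorial dimension [5], [6] (see [7] for recent estimates), and then compare that dimension with the Rademacher average.

The present paper bounds the number of cubes directly by the Rademacher average, through one induction on the number of coordinates (Lemma 1). A set is cut into slices along its first coordinate, and the $k$th slice from a suitable centre loses at least $|k|\varepsilon$ of the average. Summing a geometric series completes the induction. No convex hull, volume, combinatorial dimension, comparison theorem or change of metric is needed. The rest of the proof consists of two standard estimates, which are proved here as well.

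The induction has two sources. Splitting a class by its value at one point, so that all pieces but one become less complex, is the method of Littlestone [8]. Rakhlin, Sridharan and Tewari [9] used it to bound covering numbers by the sequential fat-shattering dimension, and theirs is the closest earlier argument known to me. The centre of the slicing is the prediction of the minimax forecaster of Chung [10] and Cesa-Bianchi et al. [11]; see also [12]. What is added here is to run the induction on the Rademacher average itself, a step I have not found in earlier work.

## 1. ε-entropy

Give $\mathbb R^l$ the metric $\rho(z,v)=\max_i|z_i-v_i|$. An *$\varepsilon$-net* of a bounded set $A\subset\mathbb R^l$ is a finite set $T\subset\mathbb R^l$ such that each $z\in A$ satisfies $\rho(z,v)<\varepsilon$ for some $v\in T$. Write $N(\varepsilon,A)$ for the least size of such a net.

Let $x_1,x_2,\dots$ be independent with a common distribution, and let $F(\cdot,\alpha)$, $\alpha\in\Lambda$, be a nonempty, uniformly bounded family of measurable functions. An affine change of the values only rescales $\varepsilon$ and $\Delta_l$, so throughout we take

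$$0\le F(x,\alpha)\le1 .$$

The sample determines the set

$$A^l=\{(F(x_1,\alpha),\dots,F(x_l,\alpha)):\alpha\in\Lambda\}\subset[0,1]^l,$$

and the *$\varepsilon$-entropy* of the family is

$$H^\Lambda(\varepsilon,l)=\mathbf E\ln N(\varepsilon,A^l).$$

The binary logarithm used in [2] changes this by a constant factor.

We assume throughout that the quantities

$$N(\varepsilon,A^l),\qquad \Delta_l,\qquad \sup_\alpha\Big|\sum_{i=1}^l\pm F(x_i,\alpha)\Big| \tag{1}$$

are measurable functions of the sample, for all $\varepsilon$, $l$ and choices of signs. This adds nothing to the hypotheses of [2], where the first is assumed measurable and the other two are integrated in the proof.

**Theorem** (Vapnik and Chervonenkis [2]). *Let the family $F(x,\alpha)$ be uniformly bounded and the quantities* (1) *measurable. Then $\Delta_l\to0$ in probability if and only if*

$$\lim_{l\to\infty}\frac{H^\Lambda(\varepsilon,l)}{l}=0\qquad\text{for every }\varepsilon>0. \tag{2}$$

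Since $0\le\Delta_l\le1$, convergence of $\Delta_l$ to zero in probability is equivalent to $\mathbf E\Delta_l\to0$. We use the latter form.

## 2. Width of a Set

Let $y_1,y_2,\dots$ be independent signs, each equal to $\pm1$ with probability $\frac12$, and independent of the sample.

DEFINITION. The *width*, or Rademacher average, of a nonempty bounded set $A\subset\mathbb R^l$ is

$$w(A)=\mathbf E_y\sup_{z\in A}\sum_{i=1}^l y_iz_i ,$$

where $\mathbf E_y$ averages over the signs.

**Lemma 1.** *For every nonempty bounded $A\subset\mathbb R^l$ and all $\varepsilon,t>0$,*

$$N(\varepsilon,A)\le q^{\,l}\,e^{t\,w(A)/\varepsilon},\qquad\text{where}\quad q=\sum_{k\in\mathbb Z}e^{-t|k|}=1+\frac{2}{e^t-1}. \tag{3}$$

PROOF. We use induction on $l$. For $l=0$ the set is a single point of width zero, and both sides equal 1.

Let $l\ge1$ and put $S(z)=\sum_{i=2}^ly_iz_i$. The two numbers $\mathbf E_y\sup_{z\in A}[S(z)\pm z_1]$ have average $w(A)$, so they equal $w(A)\pm c$ for some real $c$. In other words,

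$$\mathbf E_y\sup_{z\in A}\,[S(z)+(z_1-c)]=w(A)=\mathbf E_y\sup_{z\in A}\,[S(z)-(z_1-c)]. \tag{4}$$

For each integer $k$, let the slice $A_k$ consist of those $z\in A$ for which $(z_1-c)/\varepsilon$, rounded toward zero, equals $k$. Discard the empty slices. Let $B_k\subset\mathbb R^{l-1}$ be obtained from $A_k$ by deleting the first coordinate. Then

$$w(B_k)=\mathbf E_y\sup_{z\in A_k}S(z)\le w(A)-|k|\varepsilon. \tag{5}$$

For $k>0$ this follows from the first equality in (4), because $z_1-c\ge k\varepsilon$ on $A_k$. For $k<0$ it follows from the second, because $-(z_1-c)\ge|k|\varepsilon$ on $A_k$. For $k=0$ it holds because $S(z)$ is the average of the two brackets in (4).

On $A_k$ we have $|z_1-(c+k\varepsilon)|<\varepsilon$. Prefixing the coordinate $c+k\varepsilon$ to the points of an $\varepsilon$-net of $B_k$ therefore gives an $\varepsilon$-net of $A_k$. By the induction hypothesis and (5),

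$$N(\varepsilon,A)\le\sum_kN(\varepsilon,B_k)\le q^{\,l-1}e^{t\,w(A)/\varepsilon}\sum_{k\in\mathbb Z}e^{-t|k|}=q^{\,l}e^{t\,w(A)/\varepsilon}.\qquad\blacksquare$$

## 3. Auxiliary Lemma

Put

$$R_l=\frac1l\,\mathbf E\sup_\alpha\Big|\sum_{i=1}^ly_iF(x_i,\alpha)\Big|=\frac1l\,\mathbf E\,w\big(A^l\cup(-A^l)\big).$$

The next lemma is the usual pair of symmetrization inequalities [3], [4]. The second sample in its proof already appears in [1].

**Lemma 2.** *Under the assumptions of Section 1,*

$$\mathbf E\Delta_l\le2R_l,\qquad R_l\le2\,\mathbf E\Delta_l+l^{-1/2}.$$

PROOF. Regard $f_i=F(x_i,\cdot)$, $f_i'=F(x_{l+i},\cdot)$ and $m=\mathbf EF(x,\cdot)$ as functions of $\alpha$, and write $\|g\|=\sup_\alpha|g(\alpha)|$. All sums run over $1\le i\le l$. Exchanging $x_i$ with $x_{l+i}$ for any set of indices preserves the distribution of the sample, so

$$G:=\mathbf E\Big\|\sum(f_i-f_i')\Big\|=\mathbf E\Big\|\sum y_i(f_i-f_i')\Big\|.$$

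By the triangle inequality, the first expression gives $G\le2l\,\mathbf E\Delta_l$ and the second gives $G\le2lR_l$.

Let $\mathbf E'$ average over $x_{l+1},\dots,x_{2l}$ only. Since $\mathbf E'f_i'=m$ and $\|m\|\le1$, Jensen's inequality yields

$$l\Delta_l=\Big\|\sum(f_i-m)\Big\|\le\mathbf E'\Big\|\sum(f_i-f_i')\Big\|,$$

$$\Big\|\sum y_if_i\Big\|-\Big|\sum y_i\Big|\le\Big\|\sum y_i(f_i-m)\Big\|\le\mathbf E'\Big\|\sum y_i(f_i-f_i')\Big\|.$$

Take expectations of the two ends of each line, and use $\mathbf E|\sum y_i|\le\sqrt l$. This gives $l\,\mathbf E\Delta_l\le G$ and $lR_l-\sqrt l\le G$. Combining these with the upper bounds on $G$ proves both claims. $\blacksquare$

## 4. The Entropy Criterion (Proof of Necessity)

Apply Lemma 1 to $A^l$, take logarithms, and average over the sample. Since $\mathbf E\,w(A^l)\le lR_l$ and $\ln q\le2/(e^t-1)$, we obtain, for all $\varepsilon,t>0$,

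$$\frac{H^\Lambda(\varepsilon,l)}{l}\le\frac{t}{\varepsilon}\,R_l+\frac{2}{e^t-1}. \tag{6}$$

If $\mathbf E\Delta_l\to0$, then $R_l\to0$ by Lemma 2. Letting first $l\to\infty$ and then $t\to\infty$ in (6) gives (2). $\blacksquare$

## 5. The Entropy Criterion (Proof of Sufficiency)

This direction is the familiar one. It applies to a net the exponential bound for a finite maximum, often called Massart's lemma [13].

**Lemma 3.** *For every nonempty $A\subset[-1,1]^l$ and every $\varepsilon>0$,*

$$w(A)\le\frac{\ln N(\varepsilon,A)}{\varepsilon}+\frac{3\varepsilon l}{2}.$$

PROOF. Let $T$ be a smallest $\varepsilon$-net of $A$. We may take $T\subset[-1,1]^l$, since truncating a coordinate to $[-1,1]$ does not increase its distance from any point of that interval. Each $z\in A$ has some $v\in T$ with $\sum_i|z_i-v_i|<\varepsilon l$, so $w(A)\le w(T)+\varepsilon l$. By Jensen's inequality and $\cosh s\le e^{s^2/2}$,

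$$e^{\varepsilon w(T)}\le\sum_{v\in T}\mathbf E_y\exp\Big(\varepsilon\sum_{i=1}^ly_iv_i\Big)=\sum_{v\in T}\prod_{i=1}^l\cosh(\varepsilon v_i)\le N(\varepsilon,A)\,e^{\varepsilon^2l/2}.$$

Taking logarithms gives the claim. $\blacksquare$

Apply Lemma 3 to $A^l\cup(-A^l)$, which has an $\varepsilon$-net of at most $2N(\varepsilon,A^l)$ points, and average over the sample. With Lemma 2 this gives

$$\mathbf E\Delta_l\le2R_l\le\frac{2}{\varepsilon}\cdot\frac{H^\Lambda(\varepsilon,l)+\ln2}{l}+3\varepsilon. \tag{7}$$

If (2) holds, letting first $l\to\infty$ and then $\varepsilon\to0$ shows that $\mathbf E\Delta_l\to0$. This completes the proof of the theorem. $\blacksquare$

## 6. Corollaries

The assumptions of Section 1 remain in force, including $0\le F\le1$. The further covering numbers introduced below are also assumed measurable.

The first corollary is a form of necessity for a fixed sample size.

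**Corollary 1.** *Let $\varepsilon>0$, $l\ge1$ and $u=(2\,\mathbf E\Delta_l+l^{-1/2})/\varepsilon$. Then*

$$\frac{H^\Lambda(\varepsilon,l)}{l}\le u\ln\Big(1+\frac1u\Big)+2u .$$

PROOF. Lemma 2 gives $R_l/\varepsilon\le u$. Take $t=\ln(1+1/u)$ in (6). $\blacksquare$

The other two corollaries recover known variants of the criterion [2], [3].

**Corollary 2.** *Let $N_0(\varepsilon,A)$ be the least size of an $\varepsilon$-net of $A$ that is contained in $A$. Then $\Delta_l\to0$ in probability if and only if $l^{-1}\ln N_0(\varepsilon,A^l)\to0$ in probability for every $\varepsilon>0$. The same holds with $N$ in place of $N_0$.*

PROOF. A grid in $[0,1]^l$ shows that $0\le l^{-1}\ln N(\varepsilon,A^l)\le\ln(1+1/\varepsilon)$. For these bounded variables, convergence to zero in probability is equivalent to convergence in mean, which is (2).

Replacing each point of a smallest $\varepsilon/2$-net by a point of $A$ less than $\varepsilon/2$ away gives an $\varepsilon$-net contained in $A$. Hence $N(\varepsilon,A)\le N_0(\varepsilon,A)\le N(\varepsilon/2,A)$, and the statement passes to $N_0$. $\blacksquare$

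**Corollary 3.** *For any fixed $1\le p<\infty$, the theorem remains true when nets are taken in the metric*

$$\rho_p(z,v)=\Big(\frac1l\sum_{i=1}^l|z_i-v_i|^p\Big)^{1/p}.$$

PROOF. Since $\rho_p\le\rho$, the entropy for $\rho_p$ is at most $H^\Lambda(\varepsilon,l)$, which gives necessity. Since $\rho_1\le\rho_p$, the proof of Lemma 3 applies unchanged to $\rho_p$-nets. Thus (7) holds for the $\rho_p$-entropy, which gives sufficiency. $\blacksquare$
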